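# AdaGrad stepsizes: The exact convergence constant over tame landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth nonconvex losses, the known guarantees for AdaGrad-Norm bound the smallest squared gradient norm after $N$ steps by $\mathcal O(\log(N)/\sqrt N)$. When only the variance of the noise is controlled, the constant also grows polynomially in the inverse failure probability. We remove the logarithm and find the exact leading constant for every smooth, lower bounded loss that is *tame*, meaning definable in an o-minimal structure. This covers all such losses given by a finite formula in polynomials, exponentials, logarithms and case distinctions. For any hyperparameters $\eta,b_0>0$, with probability tending to one,
$$\min_{j<N}\|\nabla F(x_j)\|^2\le(1+o(1))\,\frac{\eta L\sigma}{\sqrt{2N}},$$
where $L$ is the smoothness constant and $\sigma^2$ bounds the variance. A quadratic in two variables attains the constant. We do not assume coercivity, second derivatives, or boundedness of the iterates, the gradients or the loss values.

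## 1 Introduction

Suppose we seek a nearly stationary point of a nonconvex function $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, using unbiased gradient estimates of variance at most $\sigma^2$. Write $\Delta=F(x_0)-\inf F$, and measure progress by
$$m_N=\min_{0\le j<N}\|\nabla F(x_j)\|^2 .$$
Stochastic gradient descent makes $m_N$ of order $\sigma\sqrt{L\Delta/N}$ when its stepsize is tuned to $L,\sigma,\Delta$ and $N$ (Ghadimi and Lan, 2013). No method does better uniformly over all such problems (Arjevani et al., 2023). These parameters are seldom known, which is the reason for adaptive stepsizes.

### 1.1 Stepsize adaptation with AdaGrad-Norm

AdaGrad-Norm is the scalar form of AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010). Its stepsize is $\eta/b_{j+1}$, where $b_{j+1}^2$ accumulates the squared norms of the observed gradients. For functions with bounded gradient, Ward, Wu and Bottou (2020, Theorem 2.1) proved that for all $\eta,b_0>0$, with probability $1-\delta$, $m_N$ obeys a bound whose leading term has order
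$$\frac{\sigma\big(\Delta/\eta+(\sigma+\eta L)\log N\big)}{\delta^{3/2}\sqrt N}.\tag{1}$$
The logarithm is the sum of the squared step lengths. It accounts for the possibility that the noise lifts the loss by $\log N$, after which the iterates spend a long time descending a gentle slope. We show that on a fixed tame landscape such a descent cannot affect the leading term.

### 1.2 Main contributions

Let $F$ be smooth, bounded below and tame. The algorithm is unchanged and $\eta,b_0$ are arbitrary. Informally, our two theorems say the following.

- **Theorem 2.1.** With probability $1-\delta$, $m_N=\mathcal O(1/\sqrt N)$. Moreover, the expression (1) can be replaced by $(1+o(1))\,\eta L\sigma/\sqrt{2N}$. The logarithm, the confidence level, the initial gap and the term quadratic in $\sigma$ all disappear from the leading order. For finite sums this holds almost surely.
- **Theorem 2.2.** The constant $\eta L\sigma/\sqrt2$ is the best possible, for every $\eta,b_0,L$ and $\sigma$.

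Tameness is a hypothesis that (1) does not make, and our bounds depend on $F$ through constants that we do not estimate. For moderate $N$, earlier bounds may therefore be smaller. Some such dependence is unavoidable, by Theorem 2.2(3).

### 1.3 Previous work

Faw et al. (2022) removed the bounded gradient assumption from (1) and allowed affine variance. In that setting Wang et al. (2023) obtained $\mathcal O(\log N/(\delta^2\sqrt N))$, and Jin et al. (2024) obtained $\mathcal O(\log N/(\delta\sqrt N))$. The latter also proved that the loss stays bounded if the gradient is bounded away from zero at infinity and the noise is bounded near critical points. For light-tailed noise, the dependence on $\delta$ is polylogarithmic (Kavis et al., 2022; Attia and Koren, 2023).

The closest result is that of Liu (2026, Theorem 4.2). It has no logarithm, but it assumes that $F$ is bounded above, and its constant contains $\sup F-\inf F$. Jiang (2027) studies fixed problems with additive noise. His bound for finite variance is again $\mathcal O(\log N/\sqrt N)$, and he shows that a logarithm is necessary for the average squared gradient under power-law noise of infinite variance. We know of no earlier result that gives the optimal constant, or that removes the logarithm for all tame losses.

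Tameness is a standard hypothesis in stochastic optimization, usually combined with boundedness of the iterates (Davis et al., 2020). We borrow several ideas:

- Lemma 3.1 is a known quantitative Sard theorem, going back to Yomdin (1983).
- Lemma 3.2 is proved by curve selection, in the manner of the radial gradient estimates of Kurdyka et al. (2000) and Ji and Telgarsky (2020).
- Composing the loss with an increasing function adapted to its near-critical values is the idea of Kurdyka (1998).
- Lemma 3.4 combines the lagged stepsize of Wang et al. (2023) with the argument of Robbins and Siegmund (1971).
- Subtracting a convergent noise series is classical in stochastic approximation. Summation by parts against $b_j$ comes from online learning, and is used by Kavis et al. (2022) and Liu (2026).

The new steps are the localization of the iterates in Lemma 3.6 and the pathwise inequality (8). Together they make a bound on the loss unnecessary.

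### 1.4 Future work

Our proof uses tameness only through Lemmas 3.1 and 3.2. It would be useful to estimate their constants for concrete models, and to establish them for population risks, which need not be tame. We leave open the analogous statement for coordinate-wise AdaGrad, and whether the extra hypothesis in Theorem 2.1(4) is needed.

### 1.5 Notation

The norm is Euclidean. We write $F\in\mathbb C_L^1$ if $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F$. The symbol $\mathbb E_j$ denotes expectation conditional on everything before the stochastic gradient $G_j$ is drawn.

## 2 AdaGrad-Norm convergence

> **Algorithm 1 (AdaGrad-Norm).** Fix $x_0\in\mathbb R^d$, $b_0>0$ and $\eta>0$. For $j=0,1,\dots$, draw a stochastic gradient $G_j$ at $x_j$ and set
> $$b_{j+1}^2=b_j^2+\|G_j\|^2,\qquad x_{j+1}=x_j-\frac{\eta}{b_{j+1}}G_j .$$

We make three assumptions.

1. $\mathbb E_jG_j=\nabla F(x_j)$.
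2. $\mathbb E_j\|G_j-\nabla F(x_j)\|^2\le\sigma^2+\sigma_1^2\|\nabla F(x_j)\|^2$.
3. $F$ is tame.

Ward, Wu and Bottou take $\sigma_1=0$.

To explain the third assumption, an *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called definable sets. It contains the semialgebraic sets and is closed under finite unions, complements, products and projections. Its only subsets of $\mathbb R$ are finite unions of points and intervals. A function is *tame* if its graph belongs to such a structure.

Every function built in finitely many steps from arithmetic, $\exp$, $\log$, the Gaussian distribution function and case distinctions is tame (Wilkie, 1996; Speissegger, 1999). This includes the usual empirical losses of machine learning. It also includes cases, such as logistic regression on separable data, in which no minimizer exists.

**Theorem 2.1 (AdaGrad-Norm: convergence over tame landscapes).** *Let $F\in\mathbb C_L^1$ with $F^*>-\infty$, and let Assumptions 1–3 hold. For all $\eta,b_0>0$, the following are true.*

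*(1) For every $\delta\in(0,1)$ and $N\ge1$, with probability at least $1-\delta$,*
$$m_N\le \frac{\Xi\, C_F}{\sqrt N}.$$
*Here $\Xi$ depends only on $\delta,\Delta,L,\eta,b_0,\sigma,\sigma_1$, and $C_F$ depends only on $F,x_0,L,\eta$.*

*(2) Almost surely, $\limsup_{N} N m_N/b_N\le\eta L$.*

*(3) For every $\lambda>\eta L\sigma/\sqrt2$,*
$$\lim_{N\to\infty}\mathbb P\left(m_N>\frac{\lambda}{\sqrt N}\right)=0 .$$
*If also $\mathbb E_j\|G_j-\nabla F(x_j)\|^{2+\nu}\le C(1+\|\nabla F(x_j)\|)^{2+\nu}$ for some $\nu,C>0$, then almost surely*
$$\limsup_{N\to\infty}\sqrt N\,m_N\le\frac{\eta L\sigma}{\sqrt2}.$$

*(4) Suppose $\liminf_N b_N^2/N>0$ almost surely. If $J$ is uniform on $\{0,\dots,N-1\}$ and independent of the run, then for every $\lambda>0$,*
$$\limsup_{N\to\infty}\mathbb P\left(\|\nabla F(x_J)\|^2>\frac{\lambda}{\sqrt N}\right)\le\frac{\eta L\sigma}{\lambda}.$$

For uniform minibatch sampling from a finite sum, the higher moment condition in (3) follows from Assumption 2, because each batch has a fixed positive probability. Part (4) says that when the noise does not die out, a randomly chosen iterate also has the rate $1/\sqrt N$.

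In (3), the quantities $\delta$, $\Delta$, $b_0$ and $\sigma_1$ affect only how large $N$ must be. For small $\eta$, the limiting constant is below the minimax value of order $\sigma\sqrt{L\Delta}$. There is no contradiction, since minimax lower bounds choose a new function for each $N$.

**Theorem 2.2 (AdaGrad-Norm: sharpness).** *Fix $L,\eta,b_0,\sigma>0$. In each example below, $G_j=G(x_j,\xi_j)$ with independent uniform signs $\xi_j$, the noise has norm at most $\sigma$, and $m_N$ is deterministic.*

*(1) For $F(x)=L\|x\|^2/2$ on $\mathbb R^2$, there are $x_0$ and $G$ with $\limsup_N\sqrt N\,m_N=\eta L\sigma/\sqrt2$.*

*(2) For the same $F$, there are $x_0$ and $G$ with $\liminf_N\sqrt N\,m_N\ge\eta L\sigma/2$.*

*(3) Given $\Delta>0$, there is $c>0$ with the following property. For each large $N$, some $F\in\mathbb C_L^1$ with $F(x_0)-F^*\le\Delta$ and some $G$ give $m_N\ge c\log N/\sqrt N$.*

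Part (3) is included only to show that a bound without the logarithm must depend on $F$ through more than $L$ and $\Delta$.

## 3 Proof of Theorem 2.1

Section 3.1 shows that the iterates stay within distance $o(1/\sqrt{m_N})$ of $x_0$. In a ball of that size, the near-critical values of $F$ form a set of vanishing measure. Section 3.2 shows that this measure can take the place of $\Delta+\log N$ in the descent argument.

### 3.1 Ingredients

Replace $F$ by $x\mapsto (F(x_0+\eta x)-F^*)/(L\eta^2)$, and divide $G_j,b_j,\sigma$ by $L\eta$. This preserves the algorithm and the assumptions, so we may take
$$L=\eta=1,\qquad x_0=0,\qquad F^*=0 .$$
Write $F_j=F(x_j)$, $g_j=\nabla F(x_j)$ and $u_j=x_{j+1}-x_j$, and put
$$a_j=\|u_j\|^2=1-\frac{b_j^2}{b_{j+1}^2},\qquad \bar a_j=\mathbb E_ja_j,\qquad v_j=\mathbb E_j\|G_j\|^2 .$$
Smoothness and $F\ge0$ give
$$\|g_j\|^2\le2F_j,\qquad F_{j+1}\le F_j+\langle g_j,u_j\rangle+a_j/2 .\tag{2}$$

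We use three standard facts about o-minimal structures (van den Dries and Miller, 1996).

- Objects given by first-order formulas in definable data, such as derivatives and maxima, are definable.
- *Definable choice.* A definable family of nonempty sets has a definable selection.
- *Uniform monotonicity.* For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^d$, there is $k\ge1$ such that every domain splits into at most $k$ points and $k$ open intervals. On each interval, every coordinate of the map is $C^1$ and monotone.

**Lemma 3.1.** *Let $V(R,\gamma)=\{F(x):\|x\|\le R,\ \|\nabla F(x)\|\le\gamma\}$. There is $M\ge1$ such that, for all $R,\gamma,t\ge0$, the closed $t$-neighborhood of $V(R,\gamma)$ has Lebesgue measure at most $M(R\gamma+t)$.*

*Proof.* Definably in $(R,\gamma,y)$, choose for each $y\in V(R,\gamma)$ a point $z(y)$ with $F(z(y))=y$, $\|z(y)\|\le R$ and $\|\nabla F(z(y))\|\le\gamma$. Apply uniform monotonicity to $z$. On each resulting interval,
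$$1=\langle\nabla F(z),z'\rangle\le\gamma\sum_{i=1}^d|z_i'| .$$
Each $z_i$ is monotone with values in $[-R,R]$, so the interval has length at most $2dR\gamma$. Take $M=4kd$. ∎

The next lemma says that, far from the origin, the descent direction has very little outward component.

**Lemma 3.2.** *There is a nonincreasing $\omega:[0,\infty)\to[0,1]$ with $K:=1+\int_1^\infty\omega(r)\,dr/r<\infty$ such that, for all $x$,*
$$-\langle x,\nabla F(x)\rangle\le\omega(\|x\|)\big(1+\|x\|\,\|\nabla F(x)\|\big).$$

*Proof.* The function
$$\omega_0(r)=\max_{\|x\|=r}\frac{-\langle x,\nabla F(x)\rangle}{1+r\|\nabla F(x)\|}$$
is definable and at most 1. If $\omega_0\le0$ on some $[r_0,\infty)$, take $\omega=\mathbf 1_{[0,r_0)}$.

Otherwise $\omega_0(r)>0$ for all large $r$. Choose a definable maximizer $rz(r)$ with $\|z(r)\|=1$. For large $r$, the coordinates of $z$ are $C^1$, monotone and bounded, so $\int^\infty\|z'\|\,dr<\infty$. By definability, one of the following holds for all large $r$.

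- $\omega_0\le r\|z'\|$. Then $\int^\infty\omega_0\,dr/r<\infty$.
- $\omega_0>r\|z'\|$. Then, with $\nabla F$ evaluated at $rz(r)$,
$$r\frac{d}{dr}F(rz)=\langle rz,\nabla F\rangle+r^2\langle z',\nabla F\rangle\le-\omega_0(1+r\|\nabla F\|)+\omega_0r\|\nabla F\|=-\omega_0 .$$
Since $F\ge0$, again $\int^\infty\omega_0\,dr/r<\infty$.

The positive function $\omega_0$ is monotone on some $[r_0,\infty)$, and convergence of the integral forces it to be nonincreasing there. Take $\omega=\omega_0$ on $[r_0,\infty)$ and $\omega=1$ before $r_0$. ∎

In particular, $\omega(r)\log r\le K-1$ for $r\ge1$.

For nonnegative random variables, write $A\preceq B$ if for every $\delta>0$ there is $\Xi$, depending only on $\delta,\Delta,b_0,\sigma,\sigma_1$, with $\mathbb P(A>\Xi B)\le\delta$. The constant may not depend on $N$ or on any other feature of $F$. This relation is transitive and respects sums and products. If $A\preceq1$, then $A$ is almost surely finite.

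**Lemma 3.3.** *Let $Y_j$ be determined once $G_j$ is drawn, and let $c>0$ be deterministic.*

*(a) If $Y_j\ge0$ and $\sum_j\mathbb E_jY_j\preceq c$, then $\sum_jY_j\preceq c$.*

*(b) If $\sum_j\mathbb E_jY_j^2\preceq c$, then $\sum_j(Y_j-\mathbb E_jY_j)$ converges almost surely, and the supremum of its absolute partial sums is $\preceq\sqrt c$.*

*Proof.* Multiply $Y_j$ by the indicator that the sum in the hypothesis, up to and including index $j$, is at most $\Xi c$. This indicator is known before $G_j$ is drawn, and with probability at least $1-\delta$ it is always 1. For the truncated variables, (a) is Markov's inequality, and (b) follows from Doob's inequality and $L^2$ martingale convergence. ∎

The correlation between $G_j$ and $b_{j+1}$ biases the step:
$$\mathbb E_ju_j=-\frac{g_j}{b_j}+\beta_j,\qquad \beta_j=\mathbb E_j\Big[\Big(\frac1{b_j}-\frac1{b_{j+1}}\Big)G_j\Big].$$
We have $0\le 1/b_j-1/b_{j+1}\le a_j/b_j$ and $a_j\le1$. Cauchy–Schwarz, Assumption 2 and (2) therefore give
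$$\|\beta_j\|^2\le\frac{v_j\bar a_j}{b_j^2},\qquad \bar a_j\le\frac{v_j}{b_j^2},\qquad v_j\le\sigma^2+(1+\sigma_1^2)\|g_j\|^2\le2c_1(1+F_j),\tag{3}$$
where $c_1=1+\sigma^2+\sigma_1^2$.

**Lemma 3.4.** *Let $w\ge0$ be nonincreasing on $[b_0,\infty)$, with $I(w):=w(b_0)+2\int_{b_0}^\infty w(b)\,db/b<\infty$. Put $w_j=w(b_j)$. Then $\sum_jw_ja_j\le I(w)$, and*
$$\sum_jw_j\bar a_j+\sup_jw_j(1+F_j)+\sum_j\frac{w_j\|g_j\|^2}{b_j}\preceq I(w).$$

*Proof.* Since $a_j\le\min\{1,2\log(b_{j+1}/b_j)\}$,
$$w_ja_j\le w_j-w_{j+1}+2\int_{b_j}^{b_{j+1}}w(b)\frac{db}{b}.$$
Summing proves the first claim. Taking expectations and applying Markov's inequality gives $\sum_jw_j\bar a_j\preceq I(w)$.

Let $p_j=c_1\bar a_j/b_j$ and $\Pi_j=\prod_{i\le j}(1+p_i)$, with $\Pi_{-1}=1$. The bound just proved, for the weight $1/b$, shows that $\Pi_\infty\preceq1$. By (2), (3) and the inequality $\langle g_j,\beta_j\rangle\le\|g_j\|^2/(2b_j)+b_j\|\beta_j\|^2/2$,
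$$\mathbb E_j(1+F_{j+1})\le(1+p_j)(1+F_j)-\frac{\|g_j\|^2}{2b_j}+\frac{\bar a_j}2 .$$
As $w_{j+1}\le w_j$ and $\Pi_j\ge1$, the process
$$\frac{w_j(1+F_j)}{\Pi_{j-1}}+\sum_{i<j}\frac{w_i\|g_i\|^2}{2b_i\Pi_i}+\frac12\Big(I(w)-\sum_{i<j}w_ia_i\Big)$$
is a nonnegative supermartingale. It starts at no more than $(2+\Delta)I(w)$, so its supremum is $\preceq I(w)$ by the maximal inequality. Multiply by $\Pi_\infty$. ∎

Let $D_N=\sum_{j<N}\|g_j\|^2/b_j$.

**Lemma 3.5.** *(a) Each of the following is $\preceq1$:*
$$\sup_j\frac{1+F_j}{b_j^{1/4}},\quad \sum_j\frac{\|g_j\|^2}{b_j^{5/4}},\quad \sum_jb_j^{5/4}\|\beta_j\|^2,\quad \sum_j\|g_j\|\|\beta_j\|,\quad \sum_j\|g_j\|^2\bar a_j .$$

*(b) $\sup_{N\ge1}N^{-3/5}b_N\preceq1$ and $\sup_{N\ge1}N^{-3/4}\sum_{j<N}\|g_j\|^2\preceq1$.*

*(c) $b_N\preceq\sqrt N$ and $\omega(N^{1/9})D_N\preceq K$. Moreover, $\omega(N^{1/9})D_N\to0$ almost surely.*

*Proof.* (a) The first two bounds are Lemma 3.4 with $w=b^{-1/4}$. By (3), they give $A:=\sup_jv_jb_j^{-1/4}\preceq1$. Then $b_j^{5/4}\|\beta_j\|^2\le A\bar a_jb_j^{-1/2}$, and Lemma 3.4 with $w=b^{-1/2}$ gives the third bound. The fourth follows from the second and third by Cauchy–Schwarz. The fifth follows from the second, because $\bar a_j\le Ab_j^{-7/4}$.

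(b) By Lemma 3.3(a),
$$A':=\sum_j\frac{\|G_j\|^2}{(j+1)^{21/20}\,b_j^{1/4}}\preceq1 .$$
For all $N$ we have $b_N^2\le b_0^2+A'N^{21/20}b_N^{1/4}$, and hence $b_N^{7/4}\le b_0^{7/4}+A'N^{21/20}$. This is the first bound. The second follows from $\sum_{j<N}\|g_j\|^2\le b_N^{5/4}\sum_j\|g_j\|^2b_j^{-5/4}$.

(c) By (b) and (3), $\sum_{j<N}v_j\preceq N$. Lemma 3.3(a) then gives $b_N^2\preceq N$.

The weight $w(b)=\min\{1,N/b\}$ has $I(w)\preceq1+\log N$ and $1/w(b_N)\preceq1$. So $D_N\preceq1+\log N$ by Lemma 3.4. Since $\omega(N^{1/9})(1+\log N)\le9K$, the second claim follows.

Finally, $w(b)=\omega(b^{1/9})$ has $I(w)<\infty$, so $\sum_jw_j\|g_j\|^2/b_j$ is almost surely finite. For large $N$, (b) gives $b_N\le N$, and then $\omega(N^{1/9})\le w_j$ for all $j<N$. As $\omega(N^{1/9})\to0$, dominated convergence for series gives the last claim. ∎

Let $R_N=\max_{j\le N}\|x_j\|$.

**Lemma 3.6.** *There is a random variable $A_0\preceq1$ such that, for all $N\ge1$ and $r>0$,*
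$$R_N\le r+\omega(r)\sum_{j<N}\frac{1/r+\|g_j\|}{b_j}+\sum_{j<N}\|\beta_j\|+A_0N^{1/10}.\tag{4}$$
*Consequently $\sqrt{m_N}\,R_N\preceq K$, and $\sqrt{m_N}\,R_N\to0$ almost surely.*

*Proof.* Let $\rho_j=(1+\|x_j\|^2)^{1/2}$ and $Y_j=\langle x_j,u_j\rangle/\rho_j$. The function $(1+\|x\|^2)^{1/2}$ has 1-Lipschitz gradient, so
$$\rho_{j+1}\le\rho_j+\mathbb E_jY_j+(Y_j-\mathbb E_jY_j)+a_j/2 .\tag{5}$$
When $\|x_j\|>r$, Lemma 3.2 gives
$$\mathbb E_jY_j\le\omega(r)\frac{1/r+\|g_j\|}{b_j}+\|\beta_j\| .$$

Since $Y_j^2\le a_j$, Lemma 3.4 with $w=b^{-1/3}$ and Lemma 3.3(b) show that the partial sums of $\sum_jb_j^{-1/6}(Y_j-\mathbb E_jY_j)$ are bounded in absolute value by some $A''\preceq1$. Summation by parts gives
$$\Big|\sum_{j<n}(Y_j-\mathbb E_jY_j)\Big|\le2A''b_n^{1/6}\qquad\text{for all }n.$$
Also $\sum_{j<n}a_j\le I(b^{-1/6})\,b_n^{1/6}$, and $\sup_Nb_N^{1/6}N^{-1/10}\preceq1$ by Lemma 3.5(b).

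Suppose $\|x_n\|>r$ with $n\le N$, and let $i<n$ be the last index with $\|x_i\|\le r$. Then $\rho_{i+1}\le r+2$. Summing (5) over $i<j<n$ proves (4).

For the consequences, put $\gamma_N=\sqrt{m_N}$; there is nothing to prove when it is zero. Fix $\kappa\in(0,1]$ and use (4) with $r=\max\{\kappa/\gamma_N,N^{1/9}\}$. Since $\gamma_N\le\|g_j\|$ for $j<N$,
$$\gamma_NR_N\le\kappa+\gamma_N\big(N^{1/9}+A_0N^{1/10}\big)+\frac2\kappa\,\omega(N^{1/9})D_N+\gamma_N\sum_{j<N}\|\beta_j\| .$$
Each of the last three terms tends to zero almost surely, and for $\kappa=1$ each is $\preceq K$:

- For the first, $\sup_NN^{1/8}\gamma_N\preceq1$ by Lemma 3.5(b).
- For the second, use Lemma 3.5(c).
- For the third, $\gamma_N\|\beta_j\|\le\|g_j\|\|\beta_j\|$ when $j<N$. Use Lemma 3.5(a) and dominated convergence.

Taking $\kappa=1$ gives the first consequence, and letting $\kappa\downarrow0$ gives the second. ∎

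### 3.2 Main proof

We first remove the martingale and the bias from the descent inequality. Let
$$\zeta_j=\langle g_j,u_j\rangle+\frac{\|g_j\|^2}{b_j}=\langle g_j,u_j-\mathbb E_ju_j\rangle+\langle g_j,\beta_j\rangle .$$
By Lemma 3.3(b) and the last two bounds of Lemma 3.5(a), the series $\sum_j\zeta_j$ converges almost surely, and the supremum of its absolute partial sums is $\preceq1$. Define $X_j=F_j+\sum_{i\ge j}\zeta_i$. Then (2) becomes
$$X_{j+1}\le X_j-\frac{\|g_j\|^2}{b_j}+\frac{a_j}2 .\tag{6}$$
The sequence $X_j$ depends on the future. This is harmless, because we use (6) only path by path.

Put
$$t_s=\sup_{j\ge s}\Big(|X_j-F_j|+\frac{\|g_j\|^2}{b_j}\Big).$$
By (2) and Lemma 3.5(a), $t_0\preceq1$. Also $\|g_j\|^2/b_j\to0$ almost surely. This follows from the first bound of Lemma 3.5(a) if $b_j\to\infty$, and from the second if $b_j$ is bounded. Hence $t_s\to0$ almost surely.

Fix a path, integers $0\le s<N$, and $\gamma>0$. For $i\ge0$, let $U_i$ be the closed $t_s$-neighborhood of $V(R_N,2^{i+1}\gamma)$. Define
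$$\varphi(y)=\int_{-\infty}^y\sup_{i\ge0}4^{-i}\mathbf 1_{U_i}(y')\,dy' .$$
This function is nondecreasing and 1-Lipschitz. By Lemma 3.1,
$$0\le\varphi\le\sum_{i\ge0}4^{-i}M(2^{i+1}\gamma R_N+t_s)\le W:=4M(\gamma R_N+t_s).\tag{7}$$

Given $s\le j<N$, let $i\ge0$ be the least index with $\|g_j\|\le2^{i+1}\gamma$. Then $4^{-i}\|g_j\|^2\ge\min\{\|g_j\|^2,\gamma^2\}$. Moreover $F_j\in V(R_N,2^{i+1}\gamma)$, so the interval $[X_j-\|g_j\|^2/b_j,\,X_j]$ lies in $U_i$. By (6),
$$\begin{aligned}\varphi(X_{j+1})&\le\varphi\Big(X_j-\frac{\|g_j\|^2}{b_j}\Big)+\min\Big\{\frac{a_j}2,W\Big\}\\&\le\varphi(X_j)-\frac{\min\{\|g_j\|^2,\gamma^2\}}{b_j}+\min\Big\{\frac{a_j}2,W\Big\}.\end{aligned}$$

Multiply by $b_j$ and sum. Since $b_j$ is nondecreasing, summation by parts and (7) give $\sum_{j=s}^{N-1}b_j(\varphi(X_j)-\varphi(X_{j+1}))\le Wb_N$. Also
$$\frac{b_ja_j}{2}=(b_{j+1}-b_j)\frac{b_j(b_j+b_{j+1})}{2b_{j+1}^2}\le b_{j+1}-b_j .$$
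We obtain the central inequality
$$\sum_{j=s}^{N-1}\min\{\|g_j\|^2,\gamma^2\}\le Wb_N+\sum_{j=s}^{N-1}b_j\min\Big\{\frac{a_j}2,W\Big\}\le(1+W)\,b_N .\tag{8}$$

For parts (1)–(3) we take $\gamma=\sqrt{m_N}$, the case $m_N=0$ being trivial. The left side of (8) is then $(N-s)m_N$. By Lemma 3.6, $W\to0$ almost surely whenever $s\to\infty$ with $N$.

#### 3.2.1 Finishing the proof of parts (1) and (2)

For $s=0$, Lemma 3.6 gives $W\preceq MK$. Since $b_N\preceq\sqrt N$, inequality (8) yields $m_N\preceq MK/\sqrt N$. This is part (1), with $C_F=MK$.

For $s=\lfloor\sqrt N\rfloor$, inequality (8) yields $Nm_N\le(1+o(1))b_N$ almost surely. This is part (2).

#### 3.2.2 Finishing the proof of part (3)

The idea is that a large value of $m_N$ forces $b_s$ to be large, by part (2). A large $b_s$ in turn leaves the noise too weak to keep the gradients large after time $s$.

Fix $\lambda>\sigma/\sqrt2$. Choose $\theta\in(0,1)$ so small that
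$$\mu:=\lambda-\frac{\sigma^2}{2(1-\theta)\lambda}>0 .$$
Let $s=\lfloor(1-\theta)N\rfloor$ and $\mathcal B_N=\{m_N>\lambda/\sqrt N\}$. Below, $o(1)$ denotes quantities that tend to zero almost surely.

Since $m_s\ge m_N$, part (2) gives $b_s\ge(1-\theta-o(1))\lambda\sqrt N$ on $\mathcal B_N$. By (3) and Lemma 3.5(b), $\sum_{j=s}^{N-1}v_j\le(\theta\sigma^2+o(1))N$. Therefore, on $\mathcal B_N$,
$$(N-s)m_N-\sum_{j=s}^{N-1}\frac{v_j}{2b_s}\ge(\theta\mu-o(1))\sqrt N .\tag{9}$$

Fix $\kappa\in(0,1)$ and put $Y_j=b_j\min\{a_j/2,\kappa\}$. For $j\ge s$, (3) gives
$$\mathbb E_jY_j\le\frac{v_j}{2b_j}\le\frac{v_j}{2b_s},\qquad \mathbb E_jY_j^2\le\kappa b_j\,\mathbb E_jY_j\le\frac{\kappa v_j}2 .$$
On $\mathcal B_N\cap\{W\le\kappa\}$, inequalities (8) and (9) imply
$$(\theta\mu-o(1))\sqrt N\le\kappa b_N+\Big|\sum_{j=s}^{N-1}(Y_j-\mathbb E_jY_j)\Big| .$$
We have $b_N\preceq\sqrt N$ and $\sum_{j<N}v_j\preceq N$. So by Lemma 3.3(b), the right side is at most $\Xi\sqrt{\kappa N}$ with probability at least $1-\delta$, where $\Xi$ depends on neither $\kappa$ nor $N$. Choose $\kappa$ with $\Xi\sqrt\kappa\le\theta\mu/2$. Since $\mathbb P(W>\kappa)\to0$, we get $\limsup_N\mathbb P(\mathcal B_N)\le\delta$. As $\delta$ is arbitrary, the first assertion follows.

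Now assume the higher moment condition. By Jensen's inequality we may take $\nu\le2$. Put $p=1+\nu/2$. Lemma 3.4 with $w=b^{-\epsilon}$, together with Lemma 3.5(b), shows that $1+F_j=\mathcal O(j^\epsilon)$ almost surely for every $\epsilon>0$. Hence, for a constant $C'$,
$$\sum_{j\ge1}j^{-p}\,\mathbb E_j\big|\|G_j\|^2-v_j\big|^p\le C'\sum_{j\ge1}j^{-p}(1+F_j)^p<\infty\quad\text{almost surely}.$$
For martingale differences and $1\le p\le2$, this summability implies that the partial sums are $o(N)$ almost surely (Hall and Heyde, 1980, Theorem 2.18).

It follows that $b_N=\mathcal O(\sqrt N)$ almost surely, and that (9) remains true with $\|G_j\|^2$ in place of $v_j$. Since $b_ja_j\le\|G_j\|^2/b_s$ for $j\ge s$, inequality (8) now gives, on $\mathcal B_N$,
$$(\theta\mu-o(1))\sqrt N\le Wb_N=o(\sqrt N).$$
So almost surely only finitely many $\mathcal B_N$ occur. Let $\lambda$ decrease to $\sigma/\sqrt2$ along a sequence.

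#### 3.2.3 Finishing the proof of part (4)

Take $\gamma^2=\lambda/\sqrt N$ and $s=\lfloor\sqrt N\rfloor$. The hypothesis gives $\gamma^2\sum_{j<N}1/b_j=\mathcal O(1)$ almost surely. With Lemma 3.5(a), it also gives
$$\sum_{j<N}\|\beta_j\|\le\Big(\sum_jb_j^{5/4}\|\beta_j\|^2\Big)^{1/2}\Big(\sum_{j<N}b_j^{-5/4}\Big)^{1/2}=\mathcal O(N^{3/16}).$$
Fix $\kappa\in(0,1)$ and apply (4) with $r=\kappa/\gamma$, which exceeds $N^{1/9}$ for large $N$. Using $\gamma\|g_j\|\le\gamma^2+\|g_j\|^2$ and Lemma 3.5(c), we get
$$\gamma R_N\le\kappa+\omega(N^{1/9})\big(\mathcal O(1/\kappa)+D_N\big)+o(1)=\kappa+o(1).$$
Thus $W\to0$ almost surely.

Let $f_N\le1$ be the fraction of indices $j<N$ with $\|g_j\|>\gamma$. The probability in part (4) equals $\mathbb Ef_N$, and (8) gives
$$f_N\le\frac sN+\frac{(1+W)b_N}{\lambda\sqrt N}.$$
Define
$$\tilde b_N^2=b_0^2+\sum_{j<N}\|G_j\|^2\,\mathbf 1\{v_0+\dots+v_j\le(\sigma+\kappa)^2N\}.$$
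Then $\mathbb E\tilde b_N\le b_0+(\sigma+\kappa)\sqrt N$. By (3) and Lemma 3.5(b), the event $\{\tilde b_N=b_N,\ W\le\kappa\}$ has probability tending to one. Hence $\limsup_N\mathbb Ef_N\le(1+\kappa)(\sigma+\kappa)/\lambda$. Let $\kappa\downarrow0$.

Undoing the normalization multiplies gradients, $b_j$ and $\sigma$ by $\eta L$. This gives the constants stated in all four parts. ∎

## 4 Proof of Theorem 2.2

We again rescale so that $L=\eta=1$.

### 4.1 A lemma

For parts (1) and (2), let $F(x)=\|x\|^2/2$ on $\mathbb R^2$, and let $x^\perp$ be $x$ rotated by a right angle. Given a Borel function $h$ with values in $[0,\sigma]$, set $G(0,\xi)=0$ and otherwise
$$G(x,\xi)=x+\xi\,h(\|x\|^2)\,\frac{x^\perp}{\|x\|}.$$

**Lemma 4.1.** *The sequences $y_j=\|\nabla F(x_j)\|^2$ and $b_j$ are deterministic. One step maps $(y,b)$ with $y>0$ to*
$$b_+^2=b^2+y+h(y)^2,\qquad y_+=y\Big(1-\frac1{b_+}\Big)^2+\frac{h(y)^2}{b_+^2}.$$

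*Proof.* The noise is orthogonal to $x=\nabla F(x)$, so both identities follow from Pythagoras' theorem. ∎

### 4.2 Main proof

**Part (1).** Start from $y_0>1$, so that $b_j>1$ for $j\ge1$. We prescribe the noise amplitude step by step in such a way that $y_j$ is positive and strictly decreasing. The amplitudes then define $h$ on the set $\{y_j\}$, and we put $h=0$ elsewhere. Stage $k=1,2,\dots$ has two phases.

*Quiet phase.* Take $h=0$. Then $0<y_+<y$ and
$$b_+-b\le y/b_+\le y-y_+ .$$
If the phase continued indefinitely, $b$ would stay bounded and $y$ would tend to zero. Run it for at least one step, until $yb\le1/k$. Call the resulting values $\varepsilon_k<1$ and $B_k>1$.

*Noisy phase.* Take $h^2=2by+y^2-y$, which is positive, for as long as this is at most $\sigma^2$. Lemma 4.1 gives
$$b_+=b+y,\qquad y_+=y\Big(1-\frac{b_+-b}{b_+^2}\Big).$$
The sum of $(b_+-b)/b_+^2$ over the phase is at most $1/B_k$. Hence $\varepsilon_k(1-1/B_k)\le y\le\varepsilon_k$ throughout.

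Thus $b$ grows linearly and the phase ends, at some time $N_k$, with $b>\sigma^2/(2\varepsilon_k)$. It has lasted at least $(\sigma^2/(2\varepsilon_k)-B_k)/\varepsilon_k$ steps. Since $y_j$ is decreasing,
$$N_k\,m_{N_k}^2\ge\Big(\frac{\sigma^2}2-\frac1k\Big)\Big(1-\frac1{B_k}\Big)^2 .$$
Finally, $B_{k+1}\ge\sigma^2/(2\varepsilon_k)\ge k\sigma^2/2\to\infty$. So $\limsup_N\sqrt N\,m_N\ge\sigma/\sqrt2$, and Theorem 2.1(3) gives equality.

**Part (2).** Take $h\equiv\sigma$ and $y_0\ge\sigma/2$. We claim that $y_j\ge\sigma^2/(2b_{j+1})$ for all $j$. This holds for $j=0$ because $b_1\ge\sigma$. If it holds for $j$, then with $\alpha=1/b_{j+1}$,
$$y_{j+1}\ge\frac{\sigma^2\alpha}2(1-\alpha)^2+\sigma^2\alpha^2\ge\frac{\sigma^2\alpha}2\ge\frac{\sigma^2}{2b_{j+2}} .$$
Hence $m_N\ge\sigma^2/(2b_N)$. By Lemma 3.5(b), $b_N^2=\sigma^2N+\mathcal O(N^{3/4})$, which proves the claim of part (2).

**Part (3).** Fix two smooth functions $\chi,\phi:\mathbb R\to[0,1]$ as follows.

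- The derivative $\chi'$ is supported in $[-1,2]$, takes values in $[-1/2,0]$, and equals $-1/2$ on $[0,1]$.
- The function $\phi$ is even, vanishes at 0, and equals 1 outside $(-1,1)$.

Let $n=\lfloor N^{1/8}\rfloor$ and $h_k=\sigma/\sqrt{b_0^2+2\sigma^2k}$. Put
$$S(p)=\sum_{k=1}^n\frac{h_k^2\,\phi(p_k/h_k)}{2\|\phi''\|_\infty},\qquad H=\max S=\Theta(\log N),\qquad \ell^2=\frac{2H\sqrt N}\sigma .$$
For $(z,p,q)\in\mathbb R\times\mathbb R^n\times\mathbb R$, define
$$F(z,p,q)=\chi(z/\ell)\,S(p)+\Delta\,\chi(z/n).$$
Then $F\ge0$ and $F(0)\le\Delta$. The Hessian term $\chi\nabla^2S$ has norm at most $1/2$. The other Hessian terms tend to zero uniformly, because $S$ and $\|\nabla S\|^2$ are $\mathcal O(\log N)$. So $F\in\mathbb C_1^1$ for large $N$.

Start at the origin. The oracle adds $\xi\sigma$ to the gradient in the first coordinate $p_k$ that equals zero, or in the coordinate $q$ if there is none. For large $N$, induction on the step $k$ shows the following.

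- The true gradient has only a $z$-component, which is nonpositive and at most $\sigma$ in size.
- Hence $\sigma^2k\le b_k^2\le b_0^2+2\sigma^2k$.
- Step $k\le n$ moves $p_k$ to a point with $|p_k|=\sigma/b_k\ge h_k$, where it stays.

For $j\le n$ we have $z_j\in[0,n]$, so $\|\nabla F(x_j)\|^2\ge\Delta^2/(4n^2)$. For $n\le j\le N$ we have $S=H$. The second term of $F$ is constant once $z\ge2n$, so
$$0\le z_j\le2n+1+\frac H{2\ell}\sum_{k\le N}\frac1{\sigma\sqrt k}\le2n+1+\frac\ell2\le\ell .$$
Thus $\|\nabla F(x_j)\|^2\ge H^2/(4\ell^2)=\sigma H/(8\sqrt N)$. For large $N$, both lower bounds are at least $c\log N/\sqrt N$. ∎
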